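# Convex Regularizers for Arbitrary Polynomial Signal Models with Applications to Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Splitting methods recover a signal by solving an inclusion problem, so they need a monotone operator that describes the class of signals. Such an operator is shown to exist for every class with a polynomial parametrization. If there are $m$ parameters and the degree is at most $d\ge2$, then one convex function recovers any fixed signal of the class, with high probability, from $O(m^4\log(md))$ Gaussian measurements. Recovery is exact without noise and stable with noise. The bound does not depend on the length of the signal, the coefficients of the model, or the distance to its singularities. The main step is that every Lipschitz semialgebraic function on $\mathbb R^n$ is a difference of two Lipschitz convex functions, with a singly exponential bound. For tensors of fixed order and low multilinear rank, the number of measurements is within a logarithmic factor of the number of parameters. No efficient method for evaluating the regularizers is claimed.

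**Keywords:** inclusion problem; compressed sensing; convex regularizer; semialgebraic function; difference of convex functions; low-rank tensor

## 1. Introduction

Signal recovery is one of the main reasons for studying monotone inclusion problems. The measurements supply one operator, prior knowledge supplies another, and a splitting method finds a zero of their sum. Sparse signals fit this scheme through the $\ell_1$ norm. Other classes, such as low-rank tensors, are curved and singular, and it is not clear which of them a monotone operator can describe.

To state the problem, let $\Sigma\subset\mathbb R^N$ be a class of signals, called a model. A signal $x\in\Sigma$ is observed through $b=Tx+\varepsilon$, where $T$ is an $M\times N$ matrix. A regularizer is a proper lower semicontinuous convex function $h$. For $\tau>0$, the associated inclusion problem is to find $z$ with

$$0\in(A+B)z,\qquad Az=T^t(Tz-b),\qquad B=\tau\,\partial h. \tag{1}$$

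The question is whether $h$ can be chosen from $\Sigma$ alone so that (1) recovers $x$ when $M$ is much smaller than $N$.

Many methods solve (1) once $h$ is given. They include the forward–backward method [1], Tseng's method [2], and the self-adaptive variants of Gibali and Thong [3]. Suparatulatorn and Khemphet [4] added a fixed point step and applied their method to compressed sensing with the $\ell_1$ norm. Their convergence theorem allows any maximal monotone $B$, which leads to the question above.

Less is known about the choice of $h$. Chandrasekaran et al. [5] and Amelunxen et al. [6] expressed the number of measurements for a given regularizer through Gaussian geometry. Rao, Recht and Nowak [7] treated structured unions of subspaces. Traonmilin, Gribonval and Vaiter [8] asked for the best convex regularizer of a given model, and obtained answers for sparse vectors and low-rank matrices. The natural choices are far from optimal for simultaneous structures [9] and for tensors [10]. In general, about $2m$ generic measurements determine a signal in a polynomial model with $m$ parameters [11], but the resulting equations are not convex. We know of no earlier bound for exact convex recovery that covers all such models, apart from the dimension of their linear span. That dimension can be exponential in $m$.

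This work proves that $O(m^4\log(md))$ Gaussian measurements suffice for every polynomial model with $m$ parameters and degree at most $d\ge2$. No assumption on smoothness, incoherence or conditioning is made. The regularizer is the same for all signals and does not depend on $T$, while the probability estimate is for each fixed signal. The result concerns the existence of the regularizer, not the cost of computing its resolvent.

The proof rests on a theorem of independent interest: every Lipschitz semialgebraic function on $\mathbb R^n$ is a difference of Lipschitz convex functions, with a bound independent of the coefficients. Differences of convex functions were studied by Hartman [12], and Zajíček [13] related them to the singular sets of convex functions. We do not know an earlier source for this theorem. Several ideas in our argument are borrowed: the regular projections of Mostowski and Parusiński [14], the critical point method [15], signed sums of critical values as in Euler integration [16], random projections [17], and the link between recovery and denoising [18]. We also use transport estimates of Caffarelli [19] and Kolesnikov [20].

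Section 2 collects definitions and known results. Section 3 proves the decomposition theorem and then the recovery theorems. Section 4 gives applications and a lower bound, and Section 5 concludes.

## 2. Mathematical Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $G$ is a standard Gaussian vector, and $\gamma$ is its law. The letter $C$ denotes absolute constants. Standard facts on semialgebraic sets, concerning projections, dimension and finite decompositions into smooth cells, are taken from [15].

**Definition 1.** *For $B:\mathbb R^N\to2^{\mathbb R^N}$, let $R(B,x)=\mathbb E\operatorname{dist}(G,Bx)^2$, with $R(B,x)=\infty$ if $Bx=\emptyset$.*

If $B$ has a closed graph, then $R(B,\cdot)$ is lower semicontinuous by Fatou's lemma.

**Definition 2.** *Let $\psi:\mathbb R^n\to\mathbb R$ be convex. We say that*

*(i) $\psi$ has a kink at $x$ if $\operatorname{diam}\partial\psi(x)\ge1$;*

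*(ii) $\psi$ dominates a symmetric matrix $H$ at $x$ if, for every $w$,*

$$\liminf_{t\to0}\ t^{-2}\big(\psi(x+tw)+\psi(x-tw)-2\psi(x)\big)\ge|\langle Hw,w\rangle|.$$

Kinks survive the addition of a finite convex function. They also survive limits: if $\psi_l\to\psi$ locally uniformly and $\psi_l$ has a kink at $x_l\to x$, then $\psi$ has a kink at $x$. Domination passes to sums, and to integrals by Fatou's lemma.

For a continuous matrix field $H$ on an open set, Alexandrov's theorem shows that three properties are equivalent: domination everywhere, domination almost everywhere, and $\nabla^2\psi\succeq\pm H$ in the sense of distributions. So domination on an open set survives locally uniform limits. Moreover, $\psi$ dominates the Hessian of a smooth $\phi$ exactly when $\psi\pm\phi$ are locally convex.

**Lemma 1.** [15,21] *Let $f_1,\dots,f_l$ be polynomials of degree at most $d$ on $\mathbb R^\nu$.*

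*(i) Let $Z$ be the set of common zeros at which their differentials are independent. If $l=\nu$, then $Z$ has at most $d^l$ points. In general, every linear image of $Z$ in $\mathbb R^{\nu-l+1}$ lies in the zero set of a nonzero polynomial of degree at most $d^l$.*

*(ii) The vector $(\operatorname{sign}f_1,\dots,\operatorname{sign}f_l)$ takes at most $(Cld)^\nu$ values.*

**Lemma 2.** [22, Chapter 5] *If a holomorphic function $u$ on the unit disc has no zeros and takes each value at most $D$ times, then $|u'(0)|\le4D|u(0)|$.*

**Lemma 3.** [19,20,23] *Let $\mu$ be a finitely supported probability measure on $\mathbb R^N$. Let $Z_\mu$ be the gradient of a convex function that transports $\mu*\gamma$ to $\gamma$. Then $Z_\mu$ is a smooth diffeomorphism with $0\prec DZ_\mu\preceq I$. If $\mu'$ is a probability measure with $\mu\ge p\mu'$ and $p>0$, then*

$$\int\|Z_\mu-Z_{\mu'}\|^2\,d(\mu'*\gamma)\le2\log(1/p).$$

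Smoothness is [23, Corollary 5]. The bound on $DZ_\mu$ is Caffarelli's contraction theorem, since the density $\varrho$ of $\mu*\gamma$ satisfies $-\nabla^2\log\varrho\preceq I$. The last estimate follows from [20, inequality (16)].

**Lemma 4.** [24] *A self-map of $\mathbb R^N$ is the proximal map of a regularizer if and only if it is nonexpansive and is the gradient of a convex function. Hence the proximal maps form a convex set, closed under locally uniform limits.*

**Lemma 5.** [25] *Let $T$ have independent standard Gaussian entries, let $E$ be a nonempty closed subset of the unit sphere, and let $t>0$. With probability at least $1-e^{-t^2/2}$,*

$$\min_{e\in E}\|Te\|\ge\sqrt{M-1}-\mathbb E\max_{e\in E}\langle G,e\rangle-t.$$

## 3. Recovery Analysis

The recovery theorems use two conditions.

**Condition 1.** *The model $\Sigma$ is contained in the closure of the union of the ranges of $q$ polynomial maps $\mathbb R^m\to\mathbb R^N$ of degree at most $d$, where $d\ge2$.*

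**Condition 2.** *The entries of $T$ are independent standard Gaussian variables.*

The argument has two stages. First we construct a convex function whose subdifferential is large in all but $O(m)$ directions at every point of the model. Its Lipschitz constant is exponentially large. Then we show that only the logarithm of this constant enters the number of measurements.

We begin with two lemmas on hypersurfaces.

**Lemma 6.** *Let $\psi$ be a finite convex function with a kink at every point of $W\subset\mathbb R^n$.*

*(i) If $W$ is a smooth hypersurface with unit normal $\omega$, then $\nabla^2\psi\succeq\omega\omega^t\,\mathcal H^{n-1}|_W$ as measures.*

*(ii) Let $W$ be closed and semialgebraic with empty interior. Suppose that $F$ is $L$-Lipschitz, $\chi$ is finite and convex, and $F+\chi$ is locally convex outside $W$. Then $F+\chi+2L\psi$ is convex.*

**Proof.** Fix a unit vector $w$. By Rademacher's theorem, the restriction of $\psi$ to a smooth hypersurface is differentiable at almost every point $x$ of it. At such a point all subgradients have the same tangential part, so $\partial\psi(x)$ is a segment parallel to $\omega$. Thus the slope of $\psi$ along $x+\mathbb Rw$ jumps by at least $|\langle\omega,w\rangle|$. Integration over the lines parallel to $w$ gives (i).

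For (ii), almost every such line meets $W$ in finitely many points, each lying on a cell of dimension $n-1$ along which $F$ and $\psi$ are differentiable at that point. Between these points $F+\chi$ is convex. At one of them, let $w'$ be the tangential part of $w$. Then $F(x+tw')+F(x-tw')-2F(x)=o(t)$, so the slope of $F$ drops by at most $2L|\langle\omega,w\rangle|$. The jump of $2L\psi$ compensates for this. The sum is therefore convex on almost every line, and on every line by continuity. □

**Lemma 7.** *Let $P$ be a square-free polynomial of degree $D$ on $\mathbb R^n$, and let $P(x)\neq0$. For all $e$ in a subset of $[1,2]^n$ of measure at least $3/4$, every zero $y$ of $P$ on $x+\mathbb Re$ satisfies*

$$0<\|\nabla P(y)\|_\infty\le32nD^3\,|\langle\nabla P(y),e\rangle|.$$

**Proof.** Assume $x=0$. Let $\Delta(e)$ be the product of the leading coefficient and the discriminant of $t\mapsto P(te)$. It has degree at most $D^2$. It is nonzero, because a generic complex line through a point outside a reduced hypersurface meets it transversally.

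Put $\delta=1/(8nD^2)$. Fix $i$, and fix the other coordinates of $e$ generically. Except for a set of $e_i$ of measure $2\delta D^2$, the complex disc of radius $\delta$ about $e_i$ contains no zero of $\Delta$. On this disc each root $t$ of $P(te)$ is simple, holomorphic and nowhere zero. It is constant or takes each value at most $D$ times. Lemma 2 gives $|\partial t/\partial e_i|\le4D|t|/\delta$.

Differentiating $P(te)=0$ yields $|\partial_iP|\le(4D/\delta)|\langle\nabla P,e\rangle|$. Also $\langle\nabla P,e\rangle\ne0$, since the root is simple. A union bound over $i$ completes the proof. □

The construction proceeds by induction on the dimension. Eliminating auxiliary variables at each step would make the degrees grow doubly exponentially, so we keep them.

**Definition 3.** *A basic set has the form $\{f=0,\ g\ne0\}$, where $f$ is a finite list of polynomials and $g$ is a polynomial. A cover of $\mathbb R^n$ is a set*

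$$V=\{(x,y)\in\mathbb R^n\times\mathbb R^l:\ f_1=\dots=f_l=0,\ \ g\det\partial_yf\ne0\}.$$

*A function on $V$ is a quotient of polynomials whose denominator does not vanish on $V$. These objects have format $(\nu,d)$, where $d\ge2$, if they involve at most $\nu$ variables and their defining polynomials have degree at most $d$.*

The projection $\xi(x,y)=x$ is a local diffeomorphism on $V$, and its fibers have at most $d^\nu$ points. Derivatives on $V$ are always taken in the coordinates $\xi$. The function

$$\beta(z)=\|z\|^2+(g\det\partial_yf)(z)^{-2}$$

has compact sublevel sets in $V$.

Given a format $(\nu,d)$, call an object *derived* if it has format $(\nu+C,(2\nu)^Cd)$. Call a number *moderate* if it is at most $(\nu d)^{C\nu}$. By Cramer's rule, first and second derivatives, their minors and their level sets are derived. Fibers of derived covers have moderate size.

**Lemma 8.** *Let $E\subset\mathbb R^n$ be a coordinate projection of a basic set of format $(\nu,d)$. There are sets $\Gamma_1,\Gamma_2,\dots$ such that every boundary point of $E$ is a limit of points $x_l\in\Gamma_l$. Each $\Gamma_l$ is covered by $n$ sets which, after permuting coordinates, have the form*

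$$\{(\xi(z),\theta(z)):z\in V,\ \|\nabla\theta(z)\|_\infty\le1\}, \tag{2}$$

*where $\theta$ is a derived function on a derived cover $V$ of $\mathbb R^{n-1}$. Moreover, the boundary of $E$ lies in the zero set of a nonzero polynomial of degree at most $(2d+2)^{\nu+2}$.*

**Proof.** Let $y$ consist of the projected variables and two new variables $y',y''$. For $r>0$ and a vector $a$, set

$$Q_a(x,y)=\|f\|^2+(y'g-1)^2+(\|y\|^2-r^2)^2-\langle a,y\rangle,\qquad u_a(x)=\min_yQ_a(x,y).$$

The functions $u_a$ are continuous and semialgebraic, and $u_a\to u_0$ as $a\to0$. The zero set of $u_0\ge0$ increases to $E$ as $r\to\infty$. Let $\Gamma$ be the projection to $\mathbb R^n$ of

$$\{\nabla_yQ_a=0,\ \ Q_a=c,\ \ \det\nabla_y^2Q_a\ne0,\ \ \nabla_xQ_a\ne0\}.$$

At a point of this set, choose $i$ with $|\partial_{x_i}Q_a|$ largest. The equations are nondegenerate in $(x_i,y)$, and they define $x_i$ as a function whose partial derivatives are at most $1$ in absolute value. This gives (2).

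Now take finitely many open balls, each meeting the boundary of $E$. We show that $\Gamma$ can be made to meet all of them. For large $r$, small $a$ and all $c$ in some interval, $u_a-c$ changes sign in each ball. Its zero set in each ball therefore has dimension at least $n-1$.

Let $E'$ be the set of $x$ for which $Q_a(x,\cdot)$ has a degenerate critical point. By the theorems of Sard and Fubini, we may choose $a$ so that $E'$ is null, and hence of dimension at most $n-1$. For all but finitely many $c$, the set $E'\cap\{u_a=c\}$ has dimension at most $n-2$ and $c$ is a regular value of $Q_a$. Each ball then contains a point $x\notin E'$ with $u_a(x)=c$, and this point lies in $\Gamma$. A countable base of balls gives the sequence $\Gamma_l$.

By Lemma 1, each $\Gamma_l$ lies in the zero set of a nonzero polynomial of the stated degree. Normalize these polynomials and take a convergent subsequence. □

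The next lemma is the central step.

**Lemma 9.** *For data of format $(\nu,d)$, each of the following holds with a convex function $\psi:\mathbb R^n\to\mathbb R$ whose Lipschitz constant is at most $\exp\big(C\nu^2(\log d+\nu\log2\nu)\big)$.*

*$(K_n)$ If $E\subset\mathbb R^n$ is a coordinate projection of a basic set and has empty interior, then $\psi$ has a kink at every point of $\overline E$.*

*$(L_n)$ If $p$ is a function on a cover of $\mathbb R^n$, then $\psi$ dominates $\nabla p\nabla p^t/\|\nabla p\|$ at $\xi(z)$ whenever $|p(z)|<1$ and $\nabla p(z)\neq0$.*

*$(H_n)$ If $\phi$ is a function on a cover of $\mathbb R^n$, then $\psi$ dominates $\nabla^2\phi(z)$ at $\xi(z)$ whenever $\|\nabla\phi(z)\|<1$.*

**Proof.** We prove the statements in the order $K_1,L_1,H_1,K_2,\dots$. The statements $L_0$ and $H_0$ are void. Each step applies earlier statements to derived data and multiplies their Lipschitz bound by a moderate number. By scaling, the thresholds $1$ in $(L_n)$ and $(H_n)$ may be replaced by moderate numbers.

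Normalize $\psi(0)=0$. The convex functions with a given Lipschitz bound then form a compact metric space, so we may pass to limits. Suppose that the coefficients of the data depend continuously on a parameter. Points of a cover persist under small changes of the parameter. Hence the pairs (parameter, $\psi$) satisfying $(L_n)$ or $(H_n)$ form a closed set. The measurable selection theorem lets us choose $\psi$ as a Borel function of the parameter, which justifies the integrals below.

For $(K_1)$, Lemma 8 shows that $E$ has a moderate number of points. Take $\psi(x)=\sum_{a\in E}|x-a|$.

**Claim 1.** $(K_n)$ implies $(L_n)$.

Let $E_c=\xi(\{p=c,\ \nabla p\ne0\})$, and let $\psi_c$ have kinks on $E_c$. Each point of $E_c$ is a limit of points of $E_{c'}$ as $c'\to c$, so a Borel choice is again possible. Put $\psi=\int_{-1}^1\psi_c\,dc$. In a coordinate neighborhood where $|p|<1$ and $\nabla p\ne0$, Lemma 6(i) and the coarea formula give

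$$\nabla^2\psi\succeq\int_{-1}^1\frac{\nabla p\nabla p^t}{\|\nabla p\|^2}\,\mathcal H^{n-1}|_{\{p=c\}}\,dc=\frac{\nabla p\nabla p^t}{\|\nabla p\|}\,dx.$$

**Claim 2.** $(L_n)$, $(L_{n-1})$ and $(H_{n-1})$ imply $(H_n)$.

Write $H=\nabla^2\phi$, and let $a$ be one of its entries. Restrict the cover $V$ to $\{a\ne0\}$, and let $\beta$ refer to the restricted cover. It suffices to treat the open set

$$\|\nabla\phi\|<1,\qquad\max_{i,j}|H_{ij}/a|<2,\qquad\beta<r, \tag{3}$$

with a bound independent of the regular value $r$ of $\beta$. Afterwards we let $r\to\infty$ and sum over the choices of $a$.

There is an absolute $c_0\in(0,1)$ such that, at every point, $|\langle He,e\rangle|\ge c_0|a|$ for at least three quarters of the vectors $e\in[1,2]^n$. Indeed, fix all coordinates of $e$ except those indexing $a$. What remains is a quadratic polynomial in at most two variables with a coefficient of size at least $|a|$, and compactness gives a uniform sublevel estimate.

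Call the following level sets *walls*, choosing all levels to be regular values:

- the set $\{\beta=r\}$;
- for each $\partial_i\phi$, one level in $(1,2)$ and one in $(-2,-1)$;
- for each $H_{ij}/a$, a list of $O(n^2)$ levels in $[-3,3]$, extending beyond both ends of $[-2,2]$, with gaps at most $c_0/(8n^2)$.

By Lemma 1, the projections of all walls lie in the zero set of a square-free polynomial $P$ of moderate degree.

Let $z$ satisfy (3) and $P(\xi(z))\ne0$. For at least half of the vectors $e\in[1,2]^n$, both $|\langle H(z)e,e\rangle|\ge c_0|a(z)|$ and the conclusion of Lemma 7 hold. Fix such an $e$. Choose orthonormal coordinates $(t,x')$, depending continuously on $e$, with the $t$-axis along $e$. Put $p=\partial_t\phi$.

Lift the ray from $\xi(z)$ in the direction $e$ to $V$, starting at $z$. Since $\{\beta\le r\}$ is compact, the lift continues until it first meets a wall, at a point $z^*$. Along this segment $|\partial_i\phi|\le2$, and each $H_{ij}/a$ changes by at most $c_0/(8n^2)$. Thus $|\langle He,e\rangle|\ge c_0|a|/2$ on the segment, and

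$$|p|\le2\sqrt n,\qquad 0<\|\nabla p\|\le Cn^2|\partial_tp|. \tag{4}$$

By Lemma 7, the wall near $z^*$ is a graph $t=\theta(x')$ with moderate gradient. Let $\phi^*(x')$ and $p^*(x')$ be the restrictions of $\phi$ and $p$ to it. By (4), each level set $\{p=c\}$ crossed by the segment is locally a graph $t=\theta_c(x')$ with moderate gradient.

Set $\phi_c(x')=\phi(\theta_c(x'),x')-c\,\theta_c(x')$. Regard functions of $x'$ as functions on $\mathbb R^n$. Direct differentiation gives $\partial_c\phi_c=-\theta_c$ and

$$H=\frac{\nabla p\nabla p^t}{\partial_tp}+\nabla^2\phi_c\Big|_{c=p},\qquad \nabla^2\phi^*=\frac{\nabla p^*(\nabla p^*)^t}{\partial_tp(z^*)}+\nabla^2\phi_c\Big|_{c=p(z^*)}+p(z^*)\nabla^2\theta .$$

Combining these identities, we obtain

$$H(z)=\frac{\nabla p\nabla p^t}{\partial_tp}(z)-\frac{\nabla p^*(\nabla p^*)^t}{\partial_tp(z^*)}+\nabla^2\phi^*-p(z^*)\nabla^2\theta-\int_{p(z^*)}^{p(z)}\nabla^2\theta_c\,dc. \tag{5}$$

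The parts of the walls and of the sets $\{p=c\}$ that are transversal to $e$ are derived covers of $\mathbb R^{n-1}$. They do not depend on $z$. By (4), the first term of (5) is handled by $(L_n)$. The second is handled by $(L_{n-1})$, since $\|\nabla p^*\|/|\partial_tp(z^*)|$ is moderate. The functions $\phi^*$, $\theta$ and $\theta_c$ have moderate gradients, so the remaining terms are handled by $(H_{n-1})$.

Add the resulting convex functions over all walls, integrate over $|c|\le2\sqrt n$, and multiply by a moderate number. This gives a function $\psi_e$, independent of $z$, which dominates $H(z)$ whenever $e$ is suitable for $z$. Hence $2\int_{[1,2]^n}\psi_e\,de$ dominates $H$ almost everywhere on (3), and so everywhere on it.

**Claim 3.** $(K_j)$ and $(H_j)$ for $j\le n$ imply $(K_{n+1})$.

By Lemma 8 and a passage to the limit, it suffices to put kinks on a set (2), where $V$ covers $\mathbb R^n$. By another passage to the limit, we may replace $\theta$ by $\theta+\delta(\theta^2+\beta)+\langle a,\xi\rangle$ with $\delta>0$ and $a$ small, provided that we treat all points with $\|\nabla\theta\|_\infty<2$. Then $\theta$ has compact sublevel sets. By Sard's theorem, we may also assume that every set

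$$V_{J,\epsilon}=\{z\in V:\partial_j\theta(z)=\epsilon_j\text{ for }j\in J\},\qquad J\subset\{1,\dots,n\},\quad\epsilon\in\{-2,2\}^J,$$

is a regular level set.

Let $I$ be the complement of $J$. The part of $V_{J,\epsilon}$ where $\det\nabla^2_{JJ}\theta\ne0$ is a derived cover of $\mathbb R^I$. On it, the function $\theta_{J,\epsilon}=\theta-\langle\epsilon,\xi_J\rangle$ has gradient $(\partial_i\theta)_{i\in I}$.

For $x\in\mathbb R^n$, define on $V$

$$u_x=\theta+2\|x-\xi\|_1,\qquad\zeta_x=\nabla\theta-\Pi(\nabla\theta+x-\xi),$$

where $\Pi$ is the metric projection onto $[-2,2]^n$. The continuous field $\zeta_x$ vanishes exactly where $\nabla\theta\in2\,\partial\|\cdot\|_1(x-\xi)$. For every $x$, the function $u_x$ takes finitely many values on these zeros. Indeed, split the zero set into finitely many connected smooth cells on which the signs of $x_i-\xi_i$ are constant. The differential of $u_x$ vanishes along each cell.

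At a zero $z$, let $J=\{j:|\partial_j\theta(z)|=2\}$ and $\epsilon=(\partial_j\theta(z))_{j\in J}$. Then

$$z\in V_{J,\epsilon},\qquad\xi_I(z)=x_I,\qquad u_x(z)=\theta_{J,\epsilon}(z)+\langle\epsilon,x_J\rangle. \tag{6}$$

Let $W_0\subset\mathbb R^n$ be the closure of the union of the cylinders

$$\{x:x_I\in\xi_I(V_{J,\epsilon}\cap\{\det\nabla^2_{JJ}\theta=0\})\},\qquad\{x:x_{I\cup\{j\}}\in\xi_{I\cup\{j\}}(V_{J,\epsilon})\},$$

over all $J\neq\emptyset$, all $\epsilon$ and all $j\in J$. Their bases have empty interior, by Sard's theorem and by dimension, respectively.

Suppose that $x\notin W_0$. Near a zero, the components of $\zeta_x$ are $\xi_i-x_i$ for $i\in I$ and $\partial_j\theta-\epsilon_j$ for $j\in J$. So the zero is nondegenerate and moves smoothly with $x$. Its Brouwer index is $\pm1$, and is $+1$ when $J=\emptyset$. By (6), the number of zeros is at most a moderate number $L$. Define

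$$F(x,t)=\sum_{\zeta_x(z)=0}\operatorname{ind}(z)\,\big(t-u_x(z)\big)_+ .$$

This function extends continuously to $\mathbb R^{n+1}$. To see this, fix $(x_0,t_0)$ and choose $t_1>t_0$ different from all values of $u_{x_0}$ at zeros of $\zeta_{x_0}$. For each such value $v<t_1$, the zeros with value $v$ form a compact set. Enclose these sets in disjoint relatively compact open sets $U_v$ whose closures contain no other zeros. For $x\notin W_0$ near $x_0$, all zeros of $\zeta_x$ with $u_x\le t_1$ lie in the sets $U_v$. Their indices in $U_v$ add up to $\deg(\zeta_{x_0},U_v)$, their values tend to $v$, and there are at most $L$ of them. Hence

$$F(x,t)\to\sum_v\deg(\zeta_{x_0},U_v)(t_0-v)_+\quad\text{as }(x,t)\to(x_0,t_0).$$

Outside $W_0\times\mathbb R$, the function $F$ is locally a sum of at most $L$ terms $\pm(t-v(x))_+$. Here $v$ is given by (6) and $\|\nabla v\|_\infty\le2$. Almost every line meets $W_0\times\mathbb R$ in a finite set, so $F$ is Lipschitz with a moderate constant $L'$.

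By $(H_{|I|})$, choose a convex $\psi_{J,\epsilon}(x_I)$ that dominates $\nabla^2\theta_{J,\epsilon}$ where $\|\nabla\theta_{J,\epsilon}\|<3\sqrt n$. Put $\chi=L\sum_{J,\epsilon}\psi_{J,\epsilon}$. A term of $F$ with $J=\emptyset$ has positive sign, and

$$(t-v)_++\psi_\emptyset=\max\{t+\psi_\emptyset-v,\ \psi_\emptyset\} \tag{7}$$

is locally convex with kinks on the graph of $v$. A term with $J\ne\emptyset$ becomes locally convex away from the graph of $v$ when $\psi_{J,\epsilon}$ is added. That graph lies in the preimage of the graph of $\theta_{J,\epsilon}$ under

$$(x,t)\mapsto(x_I,\ t-\langle\epsilon,x_J\rangle)\in\mathbb R^{|I|+1},\qquad|I|+1\le n.$$

Let $W$ be the union of $W_0\times\mathbb R$ and the closures of these preimages. Then $F+\chi$ is locally convex outside $W$. The set $W$ consists of moderately many cylinders whose bases lie in spaces of dimension at most $n$. Apply $(K_j)$ to the bases, pull the functions back and add them. The adjoints of the linear maps involved do not decrease norms, so the sum $\psi_W$ has kinks on all of $W$.

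By Lemma 6(ii), $F+\chi+2L'\psi_W$ is convex. Therefore $F+\chi+(2L'+1)\psi_W$ is convex and has kinks on $W$. By (7), it also has a kink at every point $(\xi(z),\theta(z))\notin W$ with $\|\nabla\theta(z)\|_\infty<2$. This proves Claim 3.

**Claim 4.** The Lipschitz constants obey the stated bound.

There are at most $3n\le3\nu$ steps. So all data have at most $C\nu$ variables and degree at most $(2\nu)^{C\nu}d$. Each step multiplies the bound by at most $\exp\big(C\nu(\log d+\nu\log2\nu)\big)$. The product of these factors gives the result. □

A continuous semialgebraic function satisfies a nontrivial polynomial equation. Thus the following theorem applies, after scaling, to every Lipschitz semialgebraic function on $\mathbb R^n$.

**Theorem 1.** *Let $\phi:\mathbb R^n\to\mathbb R$ be $1$-Lipschitz. Suppose that $P(x,\phi(x))=0$ for all $x$, where $P$ is a nonzero polynomial of degree at most $D$ and $D\ge2$. Then there is a convex function $\psi$ such that $\psi+\phi$ and $\psi-\phi$ are convex and*

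$$\operatorname{Lip}(\psi)\le\exp\big(Cn^2(\log D+n\log2n)\big).$$

**Proof.** We may assume that $P(x,y)$ is square-free. By continuity of $\phi$, we may remove the factors that do not involve $y$. The resultant of $P$ and $\partial_yP$ is then a nonzero polynomial in $x$ of degree at most $D^2$. Outside its zero set $W$, the function $\phi$ agrees locally with the function $y$ on the cover $\{P=0,\ \partial_yP\neq0\}$.

Applying $(H_n)$ to $y/2$ gives a convex $\chi$ such that $\chi\pm\phi$ are locally convex outside $W$. By $(K_n)$, some convex $\psi_W$ has kinks on $W$. Lemma 6(ii) shows that $\psi=\chi+2\psi_W$ works. The data have format $(n+1,D^2)$, which gives the bound. □

The second stage starts by merging finitely many operators at a logarithmic cost.

**Lemma 10.** *Let $B_1,\dots,B_q$ be maximal monotone, and suppose that $R(B_j,x)\le\rho$ on a nonempty set $\Sigma_j$. Then some regularizer $h$ satisfies $R(\partial h,x)\le6(\rho+\log q)$ on the closure of $\bigcup_j\Sigma_j$.*

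**Proof.** Put $K=6(\rho+\log q)$. Let $\mu$ be a finitely supported probability measure on $\bigcup_j\Sigma_j$. Write it as a convex combination $\sum_jp_j\mu_j$, with $\mu_j$ supported in $\Sigma_j$.

Fix $j$ with $p_j>0$. Let $X$ have law $\mu_j$ and be independent of $G$. Set $Y=X+G$, $Z=Z_{\mu_j}$ and $U=I-(I+B_j)^{-1}$. The map $U$ is monotone and nonexpansive. Since $(I+B_j)^{-1}(X+u)=X$ for $u\in B_jX$, we have $\mathbb E\|G-U(Y)\|^2\le\rho$.

Both $G$ and $Z(Y)$ are standard Gaussian. Gaussian integration by parts in each of them gives

$$\mathbb E\langle Z(Y),U(Y)\rangle=\mathbb E\operatorname{tr}\big(DU(Y)\,DZ(Y)^{-1}\big)\ge\mathbb E\operatorname{tr}DU(Y)=\mathbb E\langle G,U(Y)\rangle.$$

The inequality holds because $DZ^{-1}\succeq I$ and the symmetric part of $DU$ is positive semidefinite. For the first equality, note that $U\circ Z^{-1}$ is locally Lipschitz, belongs to $L^2(\gamma)$ and has nonnegative divergence. A cutoff and monotone convergence therefore justify it. It follows that

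$$\mathbb E\|G-Z(Y)\|^2=2\,\mathbb E\langle G-Z(Y),G\rangle\le2\,\mathbb E\langle G-Z(Y),G-U(Y)\rangle.$$

By the Cauchy–Schwarz inequality, $\mathbb E\|G-Z(Y)\|^2\le4\rho$. Lemma 3 and $(s+t)^2\le\frac32s^2+3t^2$ now give

$$\mathbb E\|G-Z_\mu(Y)\|^2\le6\rho+6\log(1/p_j).$$

By Lemmas 3 and 4, $S=I-Z_\mu$ is a proximal map. Averaging over $j$ yields

$$\int\mathbb E\|S(x+G)-x\|^2\,d\mu(x)\le K. \tag{8}$$

Let $x_1,x_2,\dots$ be dense in $\bigcup_j\Sigma_j$. For each integer $l\ge1$, the argument applies equally to the sets $l\Sigma_j$ and the operators $B_j(\cdot/l)$. The integrand in (8) is convex in $S$, and the proximal maps form a convex set. Separation in $\mathbb R^l$ therefore gives a regularizer $f_l$ such that

$$a_l(x,g)=\operatorname{prox}_{f_l}(lx+g)-lx\quad\text{satisfies}\quad\mathbb E\|a_l(x_i,G)\|^2\le K+1/l\quad\text{for }i\le l.$$

Put $h_l(x)=f_l(lx)/l$. Then $g-a_l\in\partial h_l(x+a_l/l)$. For $x=x_1$, we can choose vectors $g_l$ such that $g_l$ and $a_l(x_1,g_l)$ are bounded. Thus the graphs of $\partial h_l$ all meet one bounded set. By the Arzelà–Ascoli theorem and Lemma 4, a subsequence of $\operatorname{prox}_{h_l}$ converges locally uniformly to some $\operatorname{prox}_h$.

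Along this subsequence, every cluster point $a$ of $a_l(x_i,g)$ satisfies $g-a\in\partial h(x_i)$. Fatou's lemma gives $R(\partial h,x_i)\le K$. Lower semicontinuity extends the bound to the closure. □

**Lemma 11.** *Let $\Psi:\mathbb R^N\to\mathbb R$ be convex, and let $k\ge1$. Suppose that for every $x\in\Sigma$,*

$$\partial\Psi(x)\supset c(x)+\{v\in E_x:\|v\|\le1\},$$

*where $E_x$ is a subspace of codimension at most $k$. If the points $c(x)$ are covered by $q$ balls of radius $1/N$, then some regularizer $h$ satisfies $R(\partial h,x)\le C(k+\log q)$ on $\Sigma$.*

**Proof.** Let $c_j$ be the centers of the balls, and put $B_j=N(\partial\Psi-c_j)$. If $\|c(x)-c_j\|\le1/N$, then

$$\operatorname{dist}(G,B_jx)\le\operatorname{dist}(G,E_x)+(\|G\|-N)_++1.$$

Since $(\|G\|-N)_+\le\|G\|^2/(4N)$, we get $R(B_j,x)\le(\sqrt k+2)^2$. Apply Lemma 10. □

We can now prove the main theorem.

**Theorem 2.** *Assume Condition 1. Then there is a regularizer $h$ such that*

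$$R(\partial h,x)\le C\big(m^4\log(md)+\log q\big)\qquad\text{for every }x\in\Sigma.$$

**Proof.** By Lemma 10, it suffices to treat the range $\Sigma$ of one polynomial map $\Phi$. Its span has dimension at most $(d+1)^m$. Setting $h=+\infty$ outside the span, we may assume $N\le(d+1)^m$. Put $n=4m$. If $N\le n$, take $h=0$. So let $N>n$.

**Claim 1.** There are an integer $l\le CdN^6$ and an orthogonal projection $\pi$ of rank $n$ such that $\|x-x'\|\le l\|\pi(x-x')\|$ for all $x,x'\in\Sigma$.

Write $v=\Phi(z)-\Phi(z')$. Consider the polynomials $v_i-cv_j$ in $(z,z')$, where $c$ runs over the multiples of $1/l$ in $[-1,1]$. For $v\ne0$, their signs determine every coordinate of $v/\|v\|_\infty$ to within $1/l$. By Lemma 1, the normalized differences have a net of at most $(CdN^2l)^{2m}$ points, with this accuracy in the maximum norm.

Let $\Gamma$ be an $n\times N$ standard Gaussian matrix. With probability at least $3/4$, its operator norm is at most $2N$. Each net point $v$ satisfies $\mathbb P(\|\Gamma v\|\le4N^2/l)\le(4N^2/l)^{4m}$. The sum of these probabilities is at most $(16CdN^6/l)^{2m}$, which is at most $1/4$ for a suitable $l$.

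Hence some $\Gamma$ of rank $n$ satisfies $\|\Gamma\|\le2N$ and $\|\Gamma v\|\ge(2N^2/l)\|v\|_\infty$ for all differences $v$. The projection onto its row space proves the claim.

Rotate the coordinates so that $\pi$ projects onto the first $n$ of them.

**Claim 2.** For each $j>n$, there are functions $\phi_j,\psi_j$ on $\mathbb R^n$ such that $x_j=\phi_j(\pi x)$ on $\Sigma$, and $\psi_j\pm\phi_j$ are convex with Lipschitz constant at most $\Lambda=\exp(Cm^3\log(md))$.

By Claim 1, the McShane extension

$$\phi_j(s)=\inf_z\big(\Phi_j(z)+l\|s-\pi\Phi(z)\|\big)$$

is finite and $l$-Lipschitz, and $\phi_j(\pi x)=x_j$ on $\Sigma$. Its strict epigraph is the projection to $(s,t)$ of the basic set

$$t=\Phi_j(z)+lu^2+w^2,\qquad u^4=\|s-\pi\Phi(z)\|^2,\qquad w\ne0.$$

This set has format $(5m+3,2d)$. By Lemma 8, $\phi_j$ satisfies a nontrivial polynomial equation of degree at most $(4d+2)^{5m+5}$. Apply Theorem 1 to $\phi_j/l$, and note that $\log l\le Cm\log d$.

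**Claim 3.** The hypotheses of Lemma 11 hold with $k=n$ and at most $(3N^2\Lambda)^n$ balls.

Define the convex function

$$\Psi(x)=\sum_{j>n}\max\big\{x_j+(\psi_j-\phi_j)(\pi x),\ -x_j+(\psi_j+\phi_j)(\pi x)\big\}.$$

At $x\in\Sigma$, the two entries of each maximum are equal. Choose $a_j\in\partial(\psi_j-\phi_j)(\pi x)$ and $b_j\in\partial(\psi_j+\phi_j)(\pi x)$, and let $e_j$ be the coordinate vectors. Then $\partial\Psi(x)$ contains

$$c(x)+\sum_{j>n}t_j\Big(e_j+\frac{a_j-b_j}2\Big)\quad\text{whenever all }|t_j|\le1,\qquad c(x)=\sum_{j>n}\frac{a_j+b_j}2.$$

The vectors in parentheses span a subspace $E_x$ of codimension $n$. The coefficients $t_j$ of a vector in $E_x$ are its last coordinates, so the whole unit ball of $E_x$ is obtained. Finally, $c(x)$ lies in the ball of radius $N\Lambda$ of the fixed space $\mathbb R^n$. This proves the claim.

Lemma 11 now gives $R(\partial h,x)\le Cn\log(3N^2\Lambda)\le Cm^4\log(md)$ on $\Sigma$. □

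It remains to pass from $R$ to recovery. This follows the standard argument of [5].

**Theorem 3.** *Assume Condition 2. Fix $x$ with $R(\partial h,x)\le K$, where $K\ge1$, and let $M\ge64K$. With probability at least $1-e^{-M/128}$, the following hold.*

*(i) The signal $x$ is the unique minimizer of $h$ on $\{z:Tz=Tx\}$.*

*(ii) For all $\tau>0$ and $\|\varepsilon\|\le\tau$, problem (1) has a solution, and every solution satisfies $\|z-x\|\le3\tau/\sqrt M$.*

*In particular, under Condition 1, one regularizer has this property for each $x\in\Sigma$ when $M\ge C(m^4\log(md)+\log q)$.*

**Proof.** Put $s=\sqrt M/8$ and $\sigma(e)=\sup\{\langle u,e\rangle:u\in\partial h(x)\}$. For unit vectors with $\sigma(e)\le s$, we have $\langle G,e\rangle\le s+\operatorname{dist}(G,\partial h(x))$. Lemma 5 with $t=s$ shows that, with the stated probability,

$$\sigma(e)\le s\|e\|\quad\Longrightarrow\quad\|Te\|\ge\tfrac12\sqrt M\,\|e\|. \tag{9}$$

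Since $h(x+e)\ge h(x)+\sigma(e)$, this proves (i). It also shows that $\frac12\|Tz-b\|^2+\tau h(z)$ is coercive, so (1) has a solution.

For a solution $z$, put $e=z-x$. Monotonicity of $\partial h$ gives

$$\|Te\|^2+\tau\sigma(e)\le\langle\varepsilon,Te\rangle\le\tau\|Te\|.$$

If $\sigma(e)>s\|e\|$, then $\tau s\|e\|\le\tau^2/4$, so $\|e\|\le2\tau/\sqrt M$. Otherwise (9) applies. Jensen's inequality gives $\operatorname{dist}(0,\partial h(x))\le\sqrt K$, and hence $\sigma(e)\ge-s\|e\|\ge-\|Te\|/4$. Thus $\|Te\|\le5\tau/4$, and (9) gives $\|e\|\le3\tau/\sqrt M$. □

## 4. Applications

Take $A$ and $B$ from (1), and let $S=\operatorname{prox}_{\lambda\tau h}(I-\lambda A)$ with $0<\lambda<2/\|T\|^2$. Then $A$ is monotone and Lipschitz, $B$ is maximal monotone, and $S$ is nonexpansive with $\operatorname{Fix}(S)=(A+B)^{-1}(0)$. By [4, Theorem 1], the Tseng type algorithm of that paper, with the parameters prescribed there, converges to a point of this set whenever the set is nonempty. So under the hypotheses of Theorem 3(ii), its limit lies within $3\tau/\sqrt M$ of the signal. The measurement counts in the first two examples are meant in the sense of Theorem 3.

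**Example 1.** Tensors in $(\mathbb R^n)^{\otimes p}$ of CP rank at most $r$ form the range of a polynomial map with $pnr$ parameters and degree $p$. They and their limits are therefore recovered from $O((pnr)^4\log(pnr))$ measurements. This is polynomial in the order $p$, and no separation of the rank-one components is needed. The same reasoning applies to every tensor network of fixed shape and bond dimensions.

Next, consider a generative network with $m$ inputs, $\ell$ hidden layers of width $w$, and a linear output layer. Suppose that its activations are piecewise quadratic with two pieces. Applying Lemma 1 layer by layer gives Condition 1 with $d=2^\ell$ and $q\le(Cw2^\ell)^{m\ell}$. Hence

$$O\big(m^4(\ell+\log m)+m\ell(\ell+\log w)\big)$$

measurements suffice, whatever the weights of the network are.

**Example 2.** Let $\Sigma$ be the set of tensors in $(\mathbb R^n)^{\otimes p}$ whose $p$ unfoldings have rank at most $r\le n$, where $n,p\ge2$. Put $k=r^p+pnr$. Mu et al. [10] showed that the sum of the nuclear norms of the unfoldings needs order $rn^{p-1}$ measurements in the worst case. Their square norm succeeds with $O(r^{\lfloor p/2\rfloor}n^{\lceil p/2\rceil})$. We show that a suitable regularizer succeeds with

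$$O(kp\log n).$$

Let $\Psi$ be the sum of the nuclear norms. For $x\in\Sigma$, let $U_i$ and $V_i$ be the column and row spaces of the $i$-th unfolding. Then $V_i\subset\bigotimes_{j\ne i}U_j$. The subdifferential of the $i$-th nuclear norm contains the unit ball of $U_i^\perp\otimes V_i^\perp$, translated by a tensor $c_i\in U_i\otimes V_i$ of norm at most $\sqrt r$.

Let $E_x$ be the orthogonal complement of $\bigotimes_iU_i+\sum_iU_i^\perp\otimes V_i$. Its codimension is at most $k$. Split $E_x$ orthogonally according to the first index $i$ carrying a factor $U_i^\perp$. The $i$-th part lies in $U_i^\perp\otimes V_i^\perp$. So $\partial\Psi(x)$ contains the unit ball of $E_x$, translated by $c(x)=\sum_ic_i$.

The tensor $c(x)$ belongs to $\Sigma$, and its norm is at most $N=n^p$. The model is a polynomial image with $k$ parameters and degree $p+1$. Compare each entry with the multiples of $N^{-2}$ in $[-N,N]$. Lemma 1 then shows that the points $c(x)$ are covered by $N^{Ck}$ balls of radius $1/N$. Lemma 11 gives the stated bound.

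**Example 3.** The factor $\log d$ in Theorem 2 cannot be removed, even for general monotone operators. Let $j=\lfloor\log_2(d+1)\rfloor$. By interpolation, a polynomial curve of degree at most $d$ passes through all points of $\{0,1\}^j$. A product of $m$ such curves contains $\{0,1\}^N$, where $N=mj$.

Let $B$ be monotone with nonempty values on this cube. For each edge $\{x,x+e_i\}$, monotonicity gives a number $a$ such that $u_i\le a$ on $Bx$ and $u_i\ge a$ on $B(x+e_i)$. The $i$-th coordinate therefore contributes at least

$$\mathbb E(G_i-a)_+^2+\mathbb E(a-G_i)_+^2\ge1$$

to $R(B,x)+R(B,x+e_i)$. Summing over the edges, some vertex satisfies

$$R(B,x)\ge\tfrac12\,m\lfloor\log_2(d+1)\rfloor.$$

## 5. Conclusions

Every polynomial model with $m$ parameters and degree at most $d\ge2$ has a convex regularizer that recovers each fixed signal, with high probability, from $O(m^4\log(md))$ Gaussian measurements. Curvature, singularities and poor conditioning therefore do not prevent recovery by an inclusion problem. The reason is that Lipschitz semialgebraic functions are differences of convex functions, with constants independent of their coefficients.

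Two questions remain. The best exponent of $m$ in Theorem 2 lies between one and four, and it is not determined here. It is also open for which models the resolvent of such a regularizer can be computed efficiently.
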